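\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\bo}{b^{\circ}}
\newcommand{\QED}{$\mathcal{QED}$.\bigskip}

\begin{document}

\title{A Short Proof of the Validity of the Max-Test\\ for Many Zero Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper gives a short, self-contained proof of Hill's (2020)
theorem that the wild bootstrap max-test of many zero restrictions in a
nonlinear regression is asymptotically correctly sized and consistent. One
Taylor step linearizes both the sample and the bootstrap estimators. One
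Lindeberg replacement handles the test statistic, a bootstrap draw, and a pair
of draws. Chebyshev's inequality then delivers the p-value. We import no high
dimensional central limit theorem, and need no Gaussian comparison inequality,
covariance estimate or conditional weak convergence. The number of models may
be $O(n^{\kappa})$ for any $\kappa<1$, in place of $o(\sqrt n/(\ln n)^4)$. The
power statement uses an identification condition that is absent from Hill's
printed assumptions, and an example shows that it fails without one.\medskip

\noindent\textbf{Key words and phrases}: max-test, wild bootstrap, Lindeberg method.\\
\textbf{AMS classifications}: 62F03, 62F40, 60F05.\\
\textbf{JEL classifications}: C12, C55.
\end{abstract}

\section{Introduction}

Let $y_t=f(x_t,\beta_0)+\epsilon_t$, $t=1,\dots,n$, where $f$ is known and
$\beta_0=(\delta_0,\theta_0)\in\mathcal D\times\Theta$. Here
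$\mathcal D\subset\mathbb R^{k_\delta}$ has fixed dimension, while
$\Theta=\times_{i=1}^{k_\theta}\Theta_i$ with $\Theta_i\subset\mathbb R$ and
$k_\theta\le\infty$. The hypotheses are
\[
H_0:\theta_0=0\qquad\text{vs.}\qquad H_1:\theta_0\neq0 .
\]

The max-test frees one coordinate of $\theta$ at a time. Let $e_i$ be the
$i$th unit vector, and for $b=(\delta,\theta)\in\mathcal B_i\equiv\mathcal D\times\Theta_i$ put
\[
f_{it}(b)\equiv f(x_t,\delta,\theta e_i),\qquad
Q_i(b)\equiv\frac1{2n}\sum_{t=1}^n\{y_t-f_{it}(b)\}^2 .
\]
Let $\hat b_i=(\hat\delta_i,\hat\theta_i)$ minimize $Q_i$ on $\mathcal B_i$ for
$i=1,\dots,k$, where $k=k_n\le k_\theta$ and $k_n\to k_\theta$. Given positive
weights $W_{n,i}$ computed from the sample, the statistic is
\[
\mathcal T_n\equiv\max_{i\le k}|\sqrt n\,W_{n,i}\hat\theta_i| .
\]
For the bootstrap, let $\bar b=(\bar\delta,0)$ be the least squares estimator
under the restriction $\theta=0$. Draw iid $N(0,1)$ variables $\eta_t$,
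independent of the sample, and set
\[
\tilde y_t\equiv f_{1t}(\bar b)+\eta_t\{y_t-f_{1t}(\bar b)\}.
\]
Replacing $y_t$ by $\tilde y_t$, with the same weights, gives $\tilde Q_i$,
$\tilde b_i=(\tilde\delta_i,\tilde\theta_i)$ and $\tilde{\mathcal T}_n$. The
p-value from $M=M_n\to\infty$ independent draws is
$\tilde p_n\equiv M^{-1}\sum_{j=1}^M I(\tilde{\mathcal T}_{n,j}>\mathcal T_n)$.

The main theorem of Hill (2020, Theorem 4.8) says that $P(\tilde p_n<\alpha)$
tends to $\alpha$ under $H_0$ and to $1$ under $H_1$. His proof develops
separate expansions for the sample and the bootstrap, supported by six lemmas
proved in a supplement. It then invokes the high dimensional central limit
theorem of Chernozhukov, Chetverikov and Kato (2013), bounds the error in a
$k\times k$ covariance matrix, applies their Gaussian comparison inequality
twice, and passes through the weak convergence in probability of Gin\'e and
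Zinn (1990).

Three observations remove most of this work. First, the bootstrap Hessian
inherits the bound assumed for the sample Hessian, so one expansion serves
both. Second, the scores of two bootstrap draws are uncorrelated, and the
larger of the two statistics is again a max-statistic. An \emph{unconditional}
Gaussian approximation therefore shows that the draws are asymptotically
independent, which is all the p-value requires. Third, since $k$ is polynomial
in $n$ we can afford to lose any power of $\ln n$, and that approximation can
be proved from scratch in about a page.

We obtain correct size under Hill's printed assumptions and the conventions of
his proof, which we point out as they arise. His Assumption 5.d is stated only
in the supplement, which we have not seen and do not use. For power we add
condition (S) below.

Section 2 treats identification, and Section 3 the estimators. The Gaussian
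approximation and the main theorem are in Section 4. Section 5 shows that (S)
cannot be dropped, and Section 6 concludes. Remaining proofs are in the
appendix.

\subsection{Related Literature}

\subsubsection{Max-Tests and Many Small Models}

The test originates with Ghysels, Hill and Motegi (2020) for fixed $k$. Hill
(2023) allows much larger $k$ in linear iid models, again through the theory of
Chernozhukov, Chetverikov and Kato (2013). Belloni et al.\ (2018) apply that
theory to any large family of asymptotically linear estimators, and Zhilova
(2015) bootstraps many likelihood models simultaneously. Our Taylor step is
classical; see Kuchibhotla (2018) for deterministic versions that cover many
marginal models. The consistency argument is in the manner of Jennrich (1969).
The Hessian bound is transferred by the symmetrization and contraction
argument found in Ledoux and Talagrand (1991).

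\subsubsection{Gaussian and Bootstrap Approximations}

Validating a resampling scheme from two draws is due to Hoeffding (1952); see
B\"ucher and Kojadinovic (2019) for the bootstrap. We use the device where no
limit law is available. Applying Lindeberg's (1922) method to a smoothed
maximum follows Chatterjee (2005), and the stability of the exponential weights
under small shifts is exploited by Chernozhukov, Chetverikov and Kato (2013).
Our anti-concentration step is a crude form of Vijaykumar's (2026, Proposition
3) scale-free bound. It rests on Nazarov's (2003) argument, written with the
conditioning used by Chernozhukov, Chetverikov and Kato (2015). Far sharper
approximations are in Chernozhukov et al.\ (2026). None of these tools is new.
Our contribution is the way they are combined, and each is proved here in the
form needed.\medskip

Throughout, $|\cdot|$ is the Euclidean norm of a vector or matrix,
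$|\cdot|_\infty$ the maximum norm, and $\|\cdot\|_2$ the $L_2$ norm. Maxima and
sums run over $i\le k$ and $t\le n$. Constants $c,C>0$ are free of $(i,t,n)$
and may change between lines. We abbreviate ``with probability tending to one''
to $awp1$, and write
\[
A_n\lesssim a_n\quad\text{if}\quad A_n=O_p\big(a_n(\ln n)^C\big)\text{ for some }C.
\]

\section{Identification of Hypotheses}

\begin{assumption}[Model]\label{a:model}\ \\
$a.$ The pairs $(x_t,\epsilon_t)$ are independent over $t$, $\epsilon_t$ is
independent of $x_t$, $E\epsilon_t=0$ and $\inf_tE\epsilon_t^2>0$.\\
$b.$ The $\mathcal B_i$ are compact, convex and bounded uniformly in $i$, with
$0\in\Theta_i$. Each $f_{it}$ is twice continuously differentiable, with
gradient $g_{it}$ and Hessian $h_{it}$.\\
$c.$ Each of $|\epsilon_t|$, $G_{it}\equiv\sup_{b\in\mathcal B_i}|g_{it}(b)|$ and
$\sup_{\delta\in\mathcal D}|f(x_t,\beta_0)-f(x_t,\delta,0)|$ exceeds $u$ with
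probability at most $Ce^{-cu}$, for all $u>0$.
\end{assumption}

\begin{assumption}[Identification]\label{a:id}\ \\
$a.$ The loss $L(\beta)\equiv\lim_n(2n)^{-1}\sum_tE\{y_t-f(x_t,\beta)\}^2$ has
$\beta_0$ as its only minimizer and its only stationary point.\\
$b.$ Each $L_i(b)\equiv L(\delta,\theta e_i)$ is differentiable and has a unique
minimizer $b_i^*=(\delta_i^*,\theta_i^*)$, which is interior to $\mathcal B_i$.
Also $L(\delta,0)$ has a unique minimizer $\delta^\circ$.\\
$c.$ $\sup_{b\in\mathcal B_i}|Q_i(b)-L_i(b)|\pto0$ for each fixed $i$.
\end{assumption}

\begin{remark}
These conditions are drawn from Hill's Assumptions 1, 2 and 5.a--c. He also
assumes $\Theta\subset\ell_1$ (his footnote 1). This is vacuous if
$k_\theta<\infty$. If $k_\theta=\infty$ then, $\Theta$ being a product, it
forces $\max_{\theta\in\Theta_i}|\theta|\to0$. Either way the $\mathcal B_i$ are
uniformly bounded. Convexity is tacit in his mean value expansions. It can be
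dropped if smoothness, and the suprema in Assumptions 1 and 3, refer to convex
hulls.
\end{remark}

Put $\bo\equiv(\delta^\circ,0)$, which equals $(\delta_0,0)$ under $H_0$, and define
\[
\Delta_{it}(b)\equiv f_{it}(b)-f_{it}(\bo),\qquad
d_{n,i}(b)\equiv\frac1n\sum_tE\Delta_{it}(b)^2 .
\]
The restricted fit is \emph{separated} if
\begin{equation}
\liminf_{n\to\infty}\ \min_{i\le k}\ \inf_{b\in\mathcal B_i:\,|b-\bo|\ge r}d_{n,i}(b)>0
\quad\text{for every }r>0. \tag{S}
\end{equation}
In a linear model it suffices that the second moment matrices of the regressors
in the $k$ small models be uniformly positive definite.

\begin{lemma}\label{l:id}
Let Assumptions \ref{a:model} and \ref{a:id} hold.\\
$a.$ Under $H_1$, $\theta_i^*\ne0$ for some $i$.\\
$b.$ Under $H_0$, $\Theta\subset\ell_1$ implies \emph{(S)}.
\end{lemma}

\noindent\textbf{Proof.} Part $(a)$ is Hill's argument. If every $\theta_i^*=0$,
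then every $\delta_i^*$ minimizes $L(\delta,0)$, so $b_i^*=\bo$. These
minimizers are interior, so all partial derivatives of $L$ vanish at
$(\delta^\circ,0)$. Hence $\theta_0=0$.

For $(b)$, we have $d_{n,i}(b)\to2\{L_i(b)-L_i(\bo)\}>0$ for fixed $i$ and
$b\ne\bo$. The $d_{n,i}$ share a Lipschitz constant, because $EG_{it}^2\le C$.
If (S) fails, then along a subsequence $d_{n,i_n}(b_n)\to0$ and
$b_n\to b\ne\bo$, where $i_n$ is constant or tends to infinity. In the second
case $b=(\delta,0)$, so $d_{n,i_n}(b)=d_{n,1}(b)$. In both cases
$d_{n,i_n}(b_n)=d_{n,i_n}(b)+o(1)$ has a positive limit, a contradiction. \QED

\section{Limit Theory for Sample and Bootstrap Estimators}

In this section $k=O(n^\kappa)$ for some $\kappa<1$, and $\rho_n\equiv\sqrt{k/n}$.
Thus $A_n\lesssim\rho_n$ implies $A_n=O_p(n^{-c})$. Probabilities refer to the
joint law of the sample and the multipliers.

\subsection{Consistency}

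By Assumption \ref{a:id}, each criterion converges uniformly on a compact set
to a continuous function with a unique minimizer. Hence
\begin{equation}\label{e:point}
\bar b\pto\bo,\qquad\text{and}\qquad\hat b_i\pto b_i^*\ \text{ for each fixed }i.
\end{equation}
Separation supplies uniformity in $i$.

\begin{lemma}\label{l:cons}
Let Assumptions \ref{a:model}, \ref{a:id} and \emph{(S)} hold. Then
$\max_i|\tilde b_i-\bo|\pto0$ under either hypothesis, and
$\max_i|\hat b_i-\bo|\pto0$ under $H_0$.
\end{lemma}

\subsection{First Order Expansion}

For a positive sequence $\varpi_n\to0$ write
$\mathcal N_i\equiv\{b\in\mathcal B_i:|b-\bo|\le\varpi_n\}$.

\begin{assumption}[Expansion]\label{a:exp} Under $H_0$:\\
$a.$ There are nonrandom symmetric matrices $H_i(b)$ such that
$H_i\equiv H_i(\bo)\succeq cI$ and $|H_i(b)-H_i|\le C|b-\bo|$ for $|b-\bo|\le c$.
For every $\varpi_n\to0$,
\[
D_i\equiv\sup_{b\in\mathcal N_i}|\nabla^2Q_i(b)-H_i(b)|
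\quad\text{satisfies}\quad\max_iED_i^2=O\big((\ln n)^4/n\big).
\]
$b.$ $\nabla Q_i(\hat b_i)=0$ and $\nabla\tilde Q_i(\tilde b_i)=0$ for all $i\le k$, $awp1$.
\end{assumption}

\begin{remark}
Part $(a)$ is weaker than Hill's Assumption 3.a,b(ii). His bound
$Ee^{\zeta\sqrt nD_i}\le Cn^{\xi\ln k}$ gives
$P(\zeta\sqrt nD_i>\xi\ln k\ln n+u)\le Ce^{-u}$, and ours follows by
integration.
\end{remark}

\begin{remark}
Hill takes the first order conditions $(b)$ for granted (his Section 3.2 and
the proof of his Lemma 4.5). Our proof shows without them that all estimators
are within $\lesssim n^{-1/2}$ of $\bo$. They are therefore automatic if
$\Theta_1,\dots,\Theta_k$ contain $[-n^{-s},n^{-s}]$ for some $s<1/2$.
\end{remark}

Let $\iota\equiv(0,\dots,0,1)'\in\mathbb R^{k_\delta+1}$, and define the scores
\[
s_{it}\equiv\epsilon_tg_{it}(\bo),\qquad
S_i\equiv\frac1{\sqrt n}\sum_ts_{it},\qquad
\tilde S_i\equiv\frac1{\sqrt n}\sum_t\eta_ts_{it}.
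\]

\begin{lemma}\label{l:exp}
Let $H_0$, Assumptions \ref{a:model}--\ref{a:exp} and \emph{(S)} hold. Then
\[
\max_i|\sqrt n\,\hat\theta_i-\iota'H_i^{-1}S_i|\lesssim\rho_n
\qquad\text{and}\qquad
\max_i|\sqrt n\,\tilde\theta_i-\iota'H_i^{-1}\tilde S_i|\lesssim\rho_n .
\]
\end{lemma}

\section{The Max-Test and its p-Value}

\subsection{Gaussian Approximation}

The next lemma is the only distributional result we need. Its proof uses
nothing else in the paper.

\begin{lemma}\label{l:clt}
For each $n$ let $X_t=(X_{it})_{i\le k}$, $t\le n$, be independent centered
vectors, with $k=O(n)$. Suppose that for some $a\in[0,1/2)$ and every $p\ge3$,
\begin{equation}\label{e:mom}
EX_{it}^2\le C,\qquad E|X_{it}|^3\le Cn^a,\qquad E|X_{it}|^p\le C_pn^{ap}.
\end{equation}
Put $U\equiv n^{-1/2}\sum_tX_t$, let $Z\sim N(0,\operatorname{Var}U)$, and let
$F_n$ be the distribution function of $|Z|_\infty$.\\
$a.$ $|U|_\infty=O_p(\sqrt{\ln n})$.\\
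$b.$ If $\liminf_nEU_1^2>0$ and $T=|U|_\infty+o_p(1/\ln n)$, then
$\sup_z|P(T\le z)-F_n(z)|\to0$.
\end{lemma}

Every moment of $s_{it}$ and $\eta_ts_{it}$ is bounded uniformly in $(i,t)$, so
(\ref{e:mom}) holds for their coordinates with $a=0$. In particular
\begin{equation}\label{e:score}
\max_i|S_i|+\max_i|\tilde S_i|=O_p(\sqrt{\ln n}).
\end{equation}

\subsection{Parametric Bootstrap}

\begin{assumption}[Weights and Variance]\label{a:w}\ \\
$a.$ $\max_i|W_{n,i}-W_i|=o_p(1/(\ln n)^2)$ for constants $0<W_i\le C$.\\
$b.$ Under $H_0$, $\liminf_nE(\iota'H_1^{-1}S_1)^2>0$.
\end{assumption}

Part $(a)$ is the weight condition of Hill's Theorem 4.4, on which his Theorem
4.8 rests. Part $(b)$ is contained in the case $i=1$ of his Assumption 4.b.
From now on $F_n$ is the distribution function that Lemma \ref{l:clt} attaches to
\[
X_{it}\equiv W_i\,\iota'H_i^{-1}s_{it}.
\]

\begin{theorem}\label{t:main}
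Let Assumptions \ref{a:model}--\ref{a:w} hold, let $\alpha\in(0,1)$, and let
$k=O(n^\kappa)$ for some $\kappa<1$.\medskip

\noindent$a.$ Under $H_0$, suppose $\Theta\subset\ell_1$ as in Hill (2020), or
more generally \emph{(S)}. Then
\[
\sup_z|P(\mathcal T_n\le z)-F_n(z)|\to0\qquad\text{and}\qquad P(\tilde p_n<\alpha)\to\alpha .
\]
$b.$ Under $H_1$, $\mathcal T_n\pto\infty$. If \emph{(S)} holds, then
$P(\tilde p_n<\alpha)\to1$. When $\Theta\subset\ell_1$ this part needs no bound
on the growth of $k$.
\end{theorem}

\subsection{General Loss}

Hill's Theorem 4.4 states the Gaussian approximation for a general sample
criterion. The same proof covers it.

\begin{corollary}\label{c:gen}
Let $k=O(n^\kappa)$, $\kappa<1$, and let $\hat b_i$ minimize an arbitrary twice
continuously differentiable criterion $Q_i$ on a convex $\mathcal B_i$. Under
$H_0$ suppose $-\nabla Q_i(\bo)=n^{-1}\sum_ts_{it}$, where the vectors
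$(s_{it})_{i\le k}$ are centered and independent over $t$, and their
coordinates obey (\ref{e:mom}). If Assumptions \ref{a:exp} (for $Q_i$ only) and
\ref{a:w} hold, and $\max_i|\hat b_i-\bo|\pto0$, then
$\sup_z|P(\mathcal T_n\le z)-F_n(z)|\to0$.
\end{corollary}

\begin{remark}
Hill's Assumption 4 with $B_n=O(n^a)$ gives (\ref{e:mom}) for $H_i^{-1}s_{it}$.
Its parts (a) and (b) bound $H_i$ from above, so (\ref{e:mom}) holds for
$s_{it}$ too. His whole range $a<1/2$ is thus covered. Divergence under $H_1$
follows exactly as in Theorem \ref{t:main}.b.

For a general loss, uniform consistency has to be assumed. His conditions
control $Q_i$ only for fixed $i$ or near $\bo$. When $k_n\to\infty$ they allow
$Q_{k_n}$ to have a deep well at any point whose $\delta$ is bounded away from
$\delta_0$. We also do not restate his convergence in law to the maximum of
infinitely many Gaussian variables. That maximum is $+\infty$ almost surely for
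iid coordinates and flat weights, and we have no need of it.
\end{remark}

\section{Example: Loss of Power without Separation}\label{s:ex}

Under $H_1$ the bootstrap data are generated at $\bo$, so $\bo$ must be
recoverable from them. Hill's Lemma A.6(c) asserts that it is. This does not
follow from his printed assumptions, even if one adds moment bounds on all
derivatives and positive definiteness of $E[g_{it}(b)g_{it}(b)']$ at every $b$.

Let $(x_{0t},x_{1t},x_{2t},\epsilon_t)$ be iid $N(0,I_4)$. Take $k_\theta=1$,
$W_{n,1}=1$, $\mathcal D=[-1,1]$, $\Theta=[-1,3]$, $\beta_0=(0,1)$, and
\[
f(x_t,\delta,\theta)=\delta x_{0t}+(s^2-1)(x_{1t}+sx_{2t}),\qquad s\equiv\theta-1 .
\]
Then $2L=1+\delta^2+s^2-s^4+s^6$, whose only stationary point is $\beta_0$
because $1-2s^2+3s^4>0$. Hill's Assumptions 1, 2 and 5.a--c hold, while his
Assumptions 3 and 4 concern $H_0$ only. However, $\bo=(0,0)$ and
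$d_{n,1}(b)=\delta^2+(s^2-1)^2(1+s^2)$ also vanishes at $(0,2)$, so (S) fails.

Let $\pi_+$ and $\pi_-$ be the fractions of draws with $\tilde\theta_1>3/2$ and
$\tilde\theta_1<1/2$. Equation (\ref{e:d}) below does not use (S), and it gives
$\pi_++\pi_-\pto1$. Changing the sign of every $x_{2t}$ leaves $y_t$,
$\tilde y_t$ and the law of the data unchanged. It turns each $\tilde\theta_1$
into $2-\tilde\theta_1$ (break any ties at random). So $\pi_+$ and $\pi_-$ have
the same law, and $P(\pi_+\ge1/3)\ge1/2-o(1)$. Since $\hat\theta_1\pto1$, we
have $\tilde p_n\ge\pi_+$ $awp1$. Therefore
\[
\limsup_{n\to\infty}P(\tilde p_n<\alpha)\le1/2\qquad\text{for every }\alpha\le1/3 .
\]

\section{Conclusion}

Validity of the bootstrapped max-test follows from uniform consistency, one
Taylor expansion and one unconditional Gaussian approximation. The argument
gives up sharp logarithmic factors, which cost nothing in the polynomial range
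of the original theorem. Exponentially many models, or optimal error rates,
call for the finer tools cited in Section 1.1.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Appendix: Proofs}

Write $r_t\equiv\Delta_{it}(\bar b)$. It does not depend on $i$, and
$|r_t|\le G_{1t}|\bar b-\bo|$.\bigskip

\noindent\textbf{Proof of Lemma \ref{l:cons}.} Let $w_t=\eta_t$ for the
bootstrap, and $w_t=1$ for the sample under $H_0$. Put
$v_t\equiv y_t-f_{1t}(\bo)$. In both cases the response is
$f_{it}(\bo)+w_tv_t+(1-w_t)r_t$, and $E[w_tv_t\,|\,x_t]=0$. The criterion at
$b$, less its value at $\bo$, equals
\begin{equation}\label{e:crit}
\frac1n\sum_t\Big\{\frac12\Delta_{it}(b)^2-w_tv_t\Delta_{it}(b)\Big\}
-\frac1n\sum_t(1-w_t)r_t\Delta_{it}(b).
\end{equation}
If variables $\xi_{it}$ are independent over $t$ with $E\xi_{it}^2\le C$, then
Chebyshev's inequality and a union bound give
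\begin{equation}\label{e:cheb}
\max_i\Big|\frac1n\sum_t(\xi_{it}-E\xi_{it})\Big|=O_p(\rho_n).
\end{equation}
We apply this three times, using $|\Delta_{it}(b)|\le CG_{it}$ and Assumption
\ref{a:model}.c. Uniformly in $i$:
\begin{itemize}
\item the second average in (\ref{e:crit}) is bounded by
$C|\bar b-\bo|\,n^{-1}\sum_t|1-w_t|G_{1t}G_{it}$, which is $o_p(1)$ by (\ref{e:point});
\item at any nonrandom point $b=b_i$, the first average is $d_{n,i}(b)/2+o_p(1)$;
\item the first average has Lipschitz constant at most
$n^{-1}\sum_t(CG_{it}^2+|w_tv_t|G_{it})=O_p(1)$.
\end{itemize}
The $d_{n,i}$ are uniformly Lipschitz too, and for each $\tau>0$ the
$\mathcal B_i$ have $\tau$-nets of bounded cardinality. So (\ref{e:crit})
equals $d_{n,i}(b)/2+o_p(1)$ uniformly in $i$ and $b$. It is nonpositive at its
minimizer $b_i^w$, whence
\begin{equation}\label{e:d}
\max_id_{n,i}(b_i^w)\pto0 .
\end{equation}
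Now apply (S). \QED

\noindent\textbf{Proof of Lemma \ref{l:exp}.} By Lemma \ref{l:cons} and
(\ref{e:point}), we can choose $\varpi_n\to0$ so that $awp1$ the convex set
$\mathcal N_i$ contains $\bar b$, $\hat b_i$ and $\tilde b_i$ for all $i\le k$.
Exponential tails give $\max_{i,t}(G_{it}+|\epsilon_t|+|\eta_t|)\lesssim1$.\medskip

\noindent\textbf{Step 1 (Taylor step).} Consider criteria $R_i$ and points
$b_0,b_i$ that lie in $\mathcal N_i$ $awp1$, with $R_i(b_i)\le R_i(b_0)$. Suppose
\begin{equation}\label{e:hyp}
|b_0-\bo|+\max_i|\nabla R_i(b_0)|\lesssim n^{-1/2},\qquad
\max_i\sup_{b\in\mathcal N_i}|\nabla^2R_i(b)-H_i(b)|\lesssim\rho_n .
\end{equation}
Then $awp1$ we have $\nabla^2R_i\succeq cI$ on $\mathcal N_i$ for all $i$. With
$u_i\equiv b_i-b_0$, Taylor's theorem gives
$0\ge-|\nabla R_i(b_0)||u_i|+c|u_i|^2/2$. Hence
\begin{equation}\label{e:rate}
\max_i|u_i|\lesssim n^{-1/2}.
\end{equation}
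By (\ref{e:hyp}), (\ref{e:rate}) and the Lipschitz bound on $H_i(\cdot)$, it
follows that $|\nabla^2R_i-H_i|\lesssim\rho_n$ on the segment from $b_0$ to
$b_i$, uniformly in $i$. If also $\nabla R_i(b_i)=0$, integrating the Hessian
along this segment yields
\begin{equation}\label{e:lin}
\max_i\sqrt n\,\big|u_i+H_i^{-1}\nabla R_i(b_0)\big|\lesssim\rho_n .
\end{equation}

\noindent\textbf{Step 2 (sample).} Take $R_i=Q_i$, $b_0=\bo$ and
$b_i=\hat b_i$. We have $-\sqrt n\,\nabla Q_i(\bo)=S_i$, and
$\sum_iD_i^2\lesssim\rho_n^2$ by Markov's inequality. With (\ref{e:score}) this
verifies (\ref{e:hyp}), and the last coordinate of (\ref{e:lin}) is the first
claim. Since $Q_1(\bar b)\le Q_1(\bo)$, the bound (\ref{e:rate}) also applies
with $b_1=\bar b$. Thus
\begin{equation}\label{e:r}
|\bar b-\bo|+\max_t|r_t|\lesssim n^{-1/2}.
\end{equation}

\noindent\textbf{Step 3 (multipliers).} For $a\in\mathbb R^n$ put
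\[
J_i(a)\equiv\sup_{b\in\mathcal N_i}\Big|\frac1n\sum_ta_t\epsilon_th_{it}(b)\Big|,
\qquad V_i\equiv\sup_{b\in\mathcal N_i}\frac1n\sum_t|h_{it}(b)|^2 .
\]
The matrix $\Gamma_i(b)\equiv\nabla^2Q_i(b)-H_i(b)$ is a function of
$x=(x_t)_{t\le n}$ minus $n^{-1}\sum_t\epsilon_th_{it}(b)$. So for
$a\in\{-1,1\}^n$,
\[
\frac1n\sum_ta_t\epsilon_th_{it}(b)
=E[\Gamma_i(b)\,|\,x,(\epsilon_t)_{a_t=-1}]-E[\Gamma_i(b)\,|\,x,(\epsilon_t)_{a_t=1}],
\]
and Jensen's inequality gives $\|J_i(a)\|_2\le2\|D_i\|_2$. The left side is a
seminorm in $a$, so on a cube it is largest at a vertex. Hence
\[
\|J_i(a)\|_2\le2|a|_\infty\|D_i\|_2\qquad\text{for every }a\in\mathbb R^n .
\]
Let $\mathbf 1=(1,\dots,1)$. Apply this first to $a=\mathbf 1-\eta$,
conditionally on $\eta$, using $E|\mathbf 1-\eta|_\infty^2=O(\ln n)$. Apply it
next to $a=\mathbf 1$, using $E[J_i(\mathbf 1)^2\,|\,x]\ge cV_i/n$, which holds
because $E\epsilon_t^2\ge c$. Markov's inequality then gives
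\begin{equation}\label{e:JV}
\sum_iJ_i(\mathbf 1-\eta)^2+\frac1n\sum_iV_i\lesssim\rho_n^2 .
\end{equation}

\noindent\textbf{Step 4 (bootstrap).} Take $R_i=\tilde Q_i$, $b_0=\bar b$ and
$b_i=\tilde b_i$. Since $y_t-\tilde y_t=(1-\eta_t)(\epsilon_t-r_t)$, for
$b\in\mathcal N_i$ we have
\begin{align*}
|\nabla^2\tilde Q_i(b)-\nabla^2Q_i(b)|
&=\Big|\frac1n\sum_t(1-\eta_t)(\epsilon_t-r_t)h_{it}(b)\Big|\\
&\le J_i(\mathbf 1-\eta)+V_i^{1/2}\max_t|(1-\eta_t)r_t| .
\end{align*}
By (\ref{e:r}) and (\ref{e:JV}) this is $\lesssim\rho_n$ uniformly in $i$. Next,
\[
-\sqrt n\,\nabla\tilde Q_i(\bar b)-\tilde S_i
=\frac1{\sqrt n}\sum_t\eta_t\Big[\epsilon_t\{g_{it}(\bar b)-g_{it}(\bo)\}-r_tg_{it}(\bar b)\Big].
\]
Given the sample, and when $\bar b\in\mathcal N_i$, the second moment of this
vector is at most
\[
2|\bar b-\bo|^2\,V_i\max_t\epsilon_t^2+2\max_tr_t^2G_{it}^2 .
\]
The sum of these bounds over $i$ is $\lesssim\rho_n^2$, so
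$\max_i|\sqrt n\,\nabla\tilde Q_i(\bar b)+\tilde S_i|\lesssim\rho_n$ by Markov's
inequality. With (\ref{e:score}) and (\ref{e:r}) this verifies (\ref{e:hyp}).
The last coordinate of (\ref{e:lin}) is the second claim. \QED

\noindent\textbf{Proof of Lemma \ref{l:clt}.} Append $-X_{it}$ to the vectors.
There are now $m=2k$ coordinates, with $|U|_\infty=\max_{i\le m}U_i$ and
likewise for $Z$.\medskip

\noindent\textbf{Step 1 (replacement).} Fix $z$, put $\lambda\equiv(\ln n)^3$,
and for $v\in\mathbb R^m$ define
\[
A(v)\equiv\sum_{i\le m}e^{\lambda(v_i-z)},\qquad
\psi(v)\equiv e^{-A(v)},\qquad
\pi_i(v)\equiv e^{\lambda(v_i-z)}/A(v).
\]
With $\gamma\equiv2/(\ln n)^2$ we have
\begin{equation}\label{e:sand}
I\big(\max_{i\le m}v_i\le z-\gamma\big)-m/n^2\le\psi(v)\le
I\big(\max_{i\le m}v_i\le z+\gamma\big)+e^{-n^2}.
\end{equation}
Write $\mu_j\equiv\sum_{i\le m}\pi_i(v)u_i^j$. The third derivative of $\psi$ at
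$v$ in the direction $u$ is
\[
\lambda^3e^{-A}\big(-A\mu_3+3A^2\mu_1\mu_2-A^3\mu_1^3\big).
\]
By H\"older's inequality and $A+3A^2+A^3\le6e^A$, its absolute value is at most
$6\lambda^3\sum_{i\le m}\pi_i(v)|u_i|^3$. If $\lambda|u|_\infty\le1$, then
$\pi_i(v+su)\le e^2\pi_i(v)$ for $s\in[0,1]$. Otherwise
$(\lambda|u|_\infty)^3\le\sum_{i\le m}|\lambda u_i|^p$ for any $p\ge3$. In
either case, the remainder in the second order expansion of $\psi(v+u)$ about
$v$ is at most
\[
e^2\lambda^3\sum_{i\le m}\pi_i(v)|u_i|^3+\sum_{i\le m}|\lambda u_i|^p .
\]

Now replace the $X_t$, one at a time, by independent
$Y_t\sim N(0,\operatorname{Var}X_t)$. At step $t$, let $v$ be the normalized sum
of the other terms, and let $u$ be $X_t/\sqrt n$ or $Y_t/\sqrt n$. As $u$ is
independent of $v$, the terms up to second order have the same mean for both
choices. The $Y_t$ also obey (\ref{e:mom}), and $\sum_i\pi_i(v)=1$. Summing the
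remainders over $t$ gives
\[
\sup_z|E\psi(U)-E\psi(Z)|\le C\lambda^3n^{a-1/2}+C_p\,nm\,(\lambda n^{a-1/2})^p ,
\]
which tends to zero for $p$ large enough. By (\ref{e:sand}), uniformly in $z$,
\begin{equation}\label{e:levy}
F_n(z-2\gamma)-o(1)\le P(|U|_\infty\le z)\le F_n(z+2\gamma)+o(1).
\end{equation}
Since $1-F_n(z)\le me^{-cz^2}$ for $z>0$, this proves $(a)$.\medskip

\noindent\textbf{Step 2 (anti-concentration).} We claim that for $0<\tau\le z$,
\begin{equation}\label{e:anti}
F_n(z+\tau)-F_n(z)\le12(\tau/z)\ln n+m/n^2 .
\end{equation}
Discard coordinates with zero variance. Write $Z_i=\sigma_i\xi_i$ with $\xi_i$
standard normal, and put $q_i\equiv z/\sigma_i$. Let $i^*$ be the first index
that maximizes $\xi_i-q_i$. If $z<\max_iZ_i\le z+\tau$, then
$\xi_{i^*}\in K_{i^*}$, where $K_i\equiv(q_i,\,q_i+q_i\tau/z]$. Put
$R\equiv2\sqrt{\ln n}$. Each index with $q_i>R$ contributes probability at most
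$e^{-R^2/2}=n^{-2}$.

Fix $i$ with $q_i\le R$. Write $\xi_j=c_j\xi_i+\zeta_j$, where $c_j\le1$ is a
correlation and $\zeta$ is independent of $\xi_i$. Given $\zeta$, each
$\xi_i-\xi_j$ is nondecreasing in $\xi_i$. The values of $\xi_i$ for which
$i^*=i$ therefore form an upper half-line, possibly empty or all of $\mathbb R$.
At any $x>0$ in it, the standard normal density satisfies
\[
\phi(x)\le(1+x)\{1-\Phi(x)\}\le(1+x)P(i^*=i\,|\,\zeta).
\]
The first inequality holds because $1-\Phi(x)-\phi(x)/(1+x)$ decreases to zero
on $[0,\infty)$. The interval $K_i$ has length at most $R\tau/z$, and $1+x\le3R$
on it. Integrating,
\[
P(i^*=i,\ \xi_i\in K_i)\le3R^2(\tau/z)\,P(i^*=i).
\]
Summing over $i$ proves (\ref{e:anti}).\medskip

\noindent\textbf{Step 3.} Choose $\tau_n\ge4\gamma$ such that $\tau_n\ln n\to0$
and $|T-|U|_\infty|\le\tau_n/2$ $awp1$. By (\ref{e:levy}), it remains to show
that $\sup_z\{F_n(z+\tau_n)-F_n(z)\}\to0$. Put $z_n\equiv(\tau_n\ln n)^{1/2}$,
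so that $z_n\to0$ and eventually $z_n\ge\tau_n$. For $z\ge z_n$, (\ref{e:anti})
bounds the increment by $12z_n+m/n^2$. For $z<z_n$ it is at most
$P(|Z_1|\le2z_n)$. Both bounds tend to zero. \QED

\noindent\textbf{Proof of Theorem \ref{t:main}.}\medskip

\noindent\textbf{Claim (a).} Condition (S) holds, by assumption or by Lemma
\ref{l:id}.b. By Lemma \ref{l:exp}, (\ref{e:score}) and Assumption \ref{a:w}.a,
\[
\mathcal T_n=\Big|\frac1{\sqrt n}\sum_tX_t\Big|_\infty+o_p\Big(\frac1{\ln n}\Big),\qquad
\tilde{\mathcal T}_{n,j}=\Big|\frac1{\sqrt n}\sum_t\eta_{jt}X_t\Big|_\infty+o_p\Big(\frac1{\ln n}\Big),
\]
where $\eta_{jt}$ are the multipliers of draw $j=1,2$. The vector
$(\eta_{1t}X_t,\eta_{2t}X_t)$ has a block diagonal covariance matrix, and both
blocks equal $\operatorname{Var}X_t$. Its Gaussian counterpart is therefore a
pair of independent copies of $Z$. Apply Lemma \ref{l:clt}.b to $X_t$, to
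$\eta_{1t}X_t$, and to this vector. Uniformly in $z$,
\begin{gather*}
P(\mathcal T_n\le z)=F_n(z)+o(1),\qquad
P(\tilde{\mathcal T}_{n,1}\le z)=F_n(z)+o(1),\\
P\big(\max\{\tilde{\mathcal T}_{n,1},\tilde{\mathcal T}_{n,2}\}\le z\big)=F_n(z)^2+o(1).
\end{gather*}
Let $\hat F(z)\equiv M^{-1}\sum_jI(\tilde{\mathcal T}_{n,j}\le z)$, so that
$\tilde p_n=1-\hat F(\mathcal T_n)$. The draws are exchangeable and
$M\to\infty$, so the last two relations give $E\hat F(z)=F_n(z)+o(1)$ and
$E\hat F(z)^2=F_n(z)^2+o(1)$. Hence
\[
\sup_zE\{\hat F(z)-F_n(z)\}^2\to0 .
\]

Fix $0<\tau<\min\{\alpha,1-\alpha\}$. For large $n$ the function $F_n$ is
continuous, since $Z_1$ is nondegenerate. Choose $z_n^\pm$ with
$F_n(z_n^\pm)=1-\alpha\pm\tau$. By Chebyshev's inequality,
$\hat F(z_n^-)<1-\alpha<\hat F(z_n^+)$ $awp1$. On this event
\[
\mathcal T_n>z_n^+\ \Longrightarrow\ \tilde p_n<\alpha\ \Longrightarrow\ \mathcal T_n>z_n^- .
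\]
So $\alpha-\tau-o(1)\le P(\tilde p_n<\alpha)\le\alpha+\tau+o(1)$, and $\tau$ is
arbitrary.\medskip

\noindent\textbf{Claim (b).} By Lemma \ref{l:id}.a there is an $i$ with
$\theta_i^*\ne0$, and $i\le k$ for large $n$. By (\ref{e:point}),
\[
\mathcal T_n/\sqrt n\ge W_{n,i}|\hat\theta_i|\pto W_i|\theta_i^*|>0 .
\]
Under (S), Lemma \ref{l:cons} gives $\max_i|\tilde\theta_i|\pto0$, so
$\tilde{\mathcal T}_{n,1}/\sqrt n\pto0$. Therefore
$E\tilde p_n=P(\tilde{\mathcal T}_{n,1}>\mathcal T_n)\to0$, and Markov's
inequality gives $P(\tilde p_n<\alpha)\to1$.

Finally let $\Theta\subset\ell_1$ and let $k$ grow at any rate. For each
$\tau>0$, all but finitely many $\Theta_i$ lie in $[-\tau,\tau]$. Applying Lemma
\ref{l:cons} to the finitely many others again gives
$\max_i|\tilde\theta_i|\pto0$. \QED

\noindent\textbf{Proof of Corollary \ref{c:gen}.} Lemma \ref{l:clt}.a gives
$\max_i|S_i|=O_p(\sqrt{\ln n})$. With Assumption \ref{a:exp}.a, this verifies
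(\ref{e:hyp}) for $R_i=Q_i$ and $b_0=\bo$. The Taylor step does not use the
form of the criterion, so (\ref{e:lin}) and Assumption \ref{a:w}.a yield
$\mathcal T_n=|n^{-1/2}\sum_tX_t|_\infty+o_p(1/\ln n)$. Apply Lemma
\ref{l:clt}.b. \QED

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Belloni, A., V. Chernozhukov, D. Chetverikov, C. Hansen and K. Kato (2018):
``High-Dimensional Econometrics and Regularized GMM,'' arXiv:1806.01888.
\item B\"ucher, A. and I. Kojadinovic (2019): ``A Note on Conditional versus Joint
Unconditional Weak Convergence in Bootstrap Consistency Results,''
\emph{Journal of Theoretical Probability}, 32, 1145--1165.
\item Chatterjee, S. (2005): ``A Simple Invariance Theorem,'' arXiv:math/0508213.
\item Chernozhukov, V., D. Chetverikov and K. Kato (2013): ``Gaussian Approximations
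and Multiplier Bootstrap for Maxima of Sums of High-Dimensional Random Vectors,''
\emph{Annals of Statistics}, 41, 2786--2819.
\item Chernozhukov, V., D. Chetverikov and K. Kato (2015): ``Comparison and
Anti-Concentration Bounds for Maxima of Gaussian Random Vectors,''
\emph{Probability Theory and Related Fields}, 162, 47--70.
\item Chernozhukov, V., D. Chetverikov, K. Kato and Y. Koike (2026): ``Sharp
High-Dimensional Gaussian Approximations over Rectangles without Covariance
Restrictions,'' arXiv:2611.21474.
\item Ghysels, E., J. B. Hill and K. Motegi (2020): ``Testing a Large Set of Zero
Restrictions in Regression Models, with an Application to Mixed Frequency Granger
Causality,'' \emph{Journal of Econometrics}, 218, 633--654.
\item Gin\'e, E. and J. Zinn (1990): ``Bootstrapping General Empirical Measures,''
\emph{Annals of Probability}, 18, 851--869.
\item Hill, J. B. (2020): ``Testing (Infinitely) Many Zero Restrictions,''
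arXiv:2011.01983. Numbering refers to the revised draft of April 2022.
\item Hill, J. B. (2023): ``Testing Many Zero Restrictions in a High Dimensional
Linear Regression Setting,'' arXiv:2301.09172.
\item Hoeffding, W. (1952): ``The Large-Sample Power of Tests Based on Permutations
of Observations,'' \emph{Annals of Mathematical Statistics}, 23, 169--192.
\item Jennrich, R. I. (1969): ``Asymptotic Properties of Non-Linear Least Squares
Estimators,'' \emph{Annals of Mathematical Statistics}, 40, 633--643.
\item Kuchibhotla, A. K. (2018): ``Deterministic Inequalities for Smooth
M-estimators,'' arXiv:1809.05172.
\item Ledoux, M. and M. Talagrand (1991): \emph{Probability in Banach Spaces}.
Berlin: Springer.
\item Lindeberg, J. W. (1922): ``Eine neue Herleitung des Exponentialgesetzes in der
Wahrscheinlichkeitsrechnung,'' \emph{Mathematische Zeitschrift}, 15, 211--225.
\item Nazarov, F. (2003): ``On the Maximal Perimeter of a Convex Set in $\mathbb R^n$
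with Respect to a Gaussian Measure,'' in \emph{Geometric Aspects of Functional
Analysis}, Lecture Notes in Mathematics 1807, 169--187. Berlin: Springer.
\item Vijaykumar, S. (2026): ``A Scale-Free Density Bound for Gaussian Maxima,''
arXiv:2605.29066.
\item Zhilova, M. (2015): ``Simultaneous Likelihood-Based Bootstrap Confidence Sets
for a Large Number of Models,'' arXiv:1506.05779.
\end{list}}

\end{document}
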